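# Exact asymptotics for sampling recovery from random nodes: mixed smoothness in dimension $d\ge 3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Functions from the periodic Sobolev space $H^s_{\rm mix}(\mathbb T^d)$, $s>1/2$, are to be recovered from their values at $n$ independent, uniformly distributed nodes. For $d\ge3$ we determine the smallest possible worst-case error up to a factor $1+o(1)$, in the uniform norm and in $L_2$. Its ratio to the corresponding approximation number tends to an explicit limit that does not depend on $d$. For $s=1$ the two limits are $\pi/2$ and $\pi$. Again for $d\ge3$, we prove the Bai–Yin law for the smallest singular value of the least squares matrix of a hyperbolic cross. Plain least squares at random nodes is therefore stable for every oversampling factor $b>1$. The main tool is a random, function-valued spectral barrier along which ratios of determinants are martingales.

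*Keywords and phrases:* sampling recovery, random information, uniform norm, least squares, hyperbolic cross, Marchenko–Pastur law

*Mathematics Subject Classification:* 41A25, 41A63, 60B20, 94A20

## 1 Introduction

How much is lost when optimal linear measurements of a multivariate function are replaced by its values at random points? We answer this question asymptotically for the spaces $H=H^s_{\rm mix}(\mathbb T^d)$ with $s>1/2$ and $d\ge3$. Here $\mathbb T^d=[0,1)^d$ and
$$\|f\|_H^2=\sum_{k\in\mathbb Z^d}w(k)^2|\hat f(k)|^2,\qquad w(k)=\prod_{j=1}^d(1+|k_j|)^s\quad\text{or}\quad w(k)=\prod_{j=1}^d(1+k_j^2)^{s/2}.$$

The benchmarks are the approximation numbers $\sigma_n$ of $H\to L_2$ and $a_n$ of $H\to L_\infty$. The former are the non-increasing rearrangement of $1/w$. By Kühn, Sickel and T. Ullrich [16] and by Cobos, Kühn and Sickel [8],
$$\sigma_n\sim\Big(\frac{2^d(\log n)^{d-1}}{(d-1)!\,n}\Big)^s,\qquad a_n^2=\sum_{j\ge n}\sigma_j^2\sim\frac{n\sigma_n^2}{2s-1}.\tag{1.1}$$
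For nodes $\mathbf X=(x^1,\dots,x^n)$, the smallest possible worst-case error is
$${\rm err}_q(\mathbf X):=\inf_{\mathcal R:\mathbb C^n\to L_q}\ \sup_{\|f\|_H\le1}\|f-\mathcal R(f(\mathbf X))\|_q=\sup\{\|f\|_q:\|f\|_H\le1,\ f(\mathbf X)=0\}.$$
It is attained by the interpolant of minimal $H$-norm, which is a linear method. Its infimum over $\mathbf X$ for $q=\infty$ is the sampling number $g_n$. We draw the nodes independently and uniformly, once for the whole class.

For such nodes, Pozharska and T. Ullrich [20] proved ${\rm err}_\infty(\mathbf X)\lesssim a_n(\log n)^{s-1/2}$ with high probability. They asked whether i.i.d. nodes are asymptotically optimal. The corresponding $L_2$ bound, which goes back to Krieg and M. Ullrich [15], loses a factor $(\log n)^s$. For isotropic Sobolev Hilbert spaces a logarithmic loss really occurs in both norms [14].

The optimal orders are known to be attained by sparse grids in $L_\infty$ [23], by subsampled nodes [9, 13], and by sparse grids corrected with digital nets in $L_2$ [10, 12]. For arbitrary bounded kernels, Neumayer and T. Ullrich [18] recently obtained $g_m\le\frac{m+1}{m-n+1}a_{n+1}$, $m\ge n$, from nodes of nearly maximal volume.

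Put
$$c_s:=\frac{\pi/(2s)}{\sin(\pi/(2s))},\qquad\gamma_s:=\sqrt{2s-1}\;c_s^{\,s}.$$
Our main result, Theorem 7.1, states that for $d\ge3$, with high probability,
$$\frac{{\rm err}_\infty(\mathbf X)}{a_n}\to\gamma_s,\qquad\frac{{\rm err}_2(\mathbf X)}{\sigma_n}\to\Big(\frac{2s}{2s-1}\Big)^s\gamma_s.\tag{1.2}$$
This answers the question from [20] for $d\ge3$ and gives the exact price of using random nodes. We have $\gamma_1=\pi/2$, and $\gamma_s\to1$ as $s\downarrow1/2$. For comparison, the inequality from [18] for optimized nodes gives the constant $3\sqrt3/2$ at $s=1$.

Our second result, Theorem 6.1, concerns the matrix $\mathbf L=(e^{2\pi ik\cdot x^j})_{j\le n,\,k\in\Lambda}$, where $\Lambda$ is a hyperbolic cross with $m$ elements. If $d\ge3$ and $n/m\to b>1$, then with high probability
$$\lambda_{\min}\big(\tfrac1n\mathbf L^*\mathbf L\big)\to\big(1-b^{-1/2}\big)^2.\tag{1.3}$$
The matrix Chernoff bound used in [15, 20] requires $n\gtrsim m\log m$. Factors $b$ close to one have been reached by selecting nodes with the method of Batson, Spielman and Srivastava [3], see [2, 7]. By (1.3), unselected nodes with equal weights already have the lower frame bound of a Gaussian matrix [1].

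The limits come from the Marchenko–Pastur equation [17]. The same equation is a known approximation to the averaged learning curve of Gaussian process regression [21]. For Fourier matrices on cubes of frequencies, the Marchenko–Pastur law appears in the limit $d\to\infty$ [19]. Here $d$ is fixed, and we need worst-case rather than averaged statements.

Randomized versions of the barrier method of [3] give bounds for the smallest eigenvalue of matrices with independent rows [6, 22]. They require uniform integrability of $|f|^2$ over the $L_2$-normalized polynomials $f$, which fails here because of the Dirichlet kernels. We therefore let the barrier move at a speed that depends on the point $x\in\mathbb T^d$.

**Notation.** We put $\nu(k):=\prod_j(1+|k_j|)$. The inner product of $L_2(\mathbb T^d)$ is $(\cdot,\cdot)$, and $[h]_Q$ is the mean of $h$ over $Q$. Self-adjoint operators are ordered as quadratic forms, and scalars stand for multiples of the identity. Events hold *with high probability* (w.h.p.) if they fail with probability $O(n^{-r})$ for every $r$. We write $Y_n\to y$ w.h.p. if $|Y_n-y|\le\varepsilon$ holds w.h.p. for every $\varepsilon>0$. The index $n$ may run through a subsequence.

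## 2 Regularized Christoffel functions

For each $n$ let $\Lambda\subset\mathbb Z^d$ be finite, and let $V\subset L_2$ be the space of trigonometric polynomials with frequencies in $\Lambda$. Let $W$ be a Fourier multiplier on $V$ with eigenvalues $W_k\ge0$. We assume that there are constants $C_0,c>0$ and $\theta\in[0,1)$, and numbers $M=M_n\ge1$, such that

- **(A1)** $\Lambda\subset[-n^{C_0},n^{C_0}]^d$;
- **(A2)** $\sqrt{\nu(k)/M}\le1+W_k$ for all $k\in\Lambda$, and $M\log n/n\to0$;
- **(A3)** $\frac1n\operatorname{tr}(W+\zeta)^{-1}\to c\,\zeta^{\theta-1}$ for every $\zeta>0$.

Define $u_x\in V$ by $(f,u_x)=f(x)/\sqrt n$, and write $u\otimes u=(\cdot,u)u$. For a bounded real function $h$ put $T_h:=n\int h(x)\,u_x\otimes u_x\,dx$, so that $(T_hf,f)=\int h|f|^2$. The Christoffel function of an operator $B>0$ on $V$ is
$$\Phi_B(x):=(B^{-1}u_x,u_x)=\frac1n\sup_{0\ne f\in V}\frac{|f(x)|^2}{(Bf,f)}.$$
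It decreases as $B$ increases, and
$$\operatorname{tr}(B^{-1}T_h)=n\int h\,\Phi_B.\tag{2.1}$$
Fix $\alpha>0$. For $B'=B+\alpha^{-1}u_y\otimes u_y$ we have the rank-one formulas
$$B'^{-1}=B^{-1}-\frac{B^{-1}u_y\otimes B^{-1}u_y}{\alpha+\Phi_B(y)},\qquad\det B'=\frac{\alpha+\Phi_B(y)}\alpha\det B.\tag{2.2}$$

Let $x^1,x^2,\dots$ be independent and uniform. For $t\ge0$ and $\varphi>0$ put
$$A_t:=W+\alpha^{-1}\sum_{i\le tn}u_{x^i}\otimes u_{x^i},\qquad Z_t(\varphi):=\frac t{\alpha+\varphi}-\Big(\frac c\varphi\Big)^{1/(1-\theta)}.$$
For $z<0$, the function $\varphi\mapsto\varphi\,(Z_t(\varphi)-z)$ is strictly increasing and changes sign. Hence
$$Z_t(\varphi)=z\tag{2.3}$$
has a unique solution $\varphi_t(z)>0$, which depends continuously on $t$, $z$ and $\alpha$. It satisfies $\varphi_t(z)\le c|z|^{\theta-1}$. Uniqueness and continuity extend to $z=0$ if $\sup Z_t>0$, and to $\alpha=0$ if $\theta>0$.

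Both (1.2) and (1.3) rest on the following theorem, which is proved in Sections 3–5.

**Theorem 2.1.** *Assume (A1)–(A3) and let $\alpha>0$. Then $\lambda_{\min}(A_1)\to\sup Z_1$ w.h.p. If $\sup Z_1>0$, then also $\|\Phi_{A_1}\|_\infty\to\varphi_1(0)$ w.h.p.*

Put $\beta:=\sqrt{\log n/(nM)}$. By (A2),
$$\beta M\to0,\qquad n\beta/\log n\to\infty.\tag{2.4}$$
Let $\mathcal Q$ be the family of all products of dyadic intervals in $[0,1)^d$ with volume at least $\beta$. For large $n$ it contains $[0,1)^d$ and has at most $(2n)^d$ members.

**Lemma 2.2.** *For $f\in V$ and every bounded measurable $\omega\ge0$,*
$$\|f\|_4^4\le C_dM\,((1+W)f,f)^2,\tag{2.5}$$
$$T_\omega\le3^d\max_{Q\in\mathcal Q}[\omega^2]_Q^{1/2}+C_d\|\omega\|_\infty\sqrt{\beta M}\,(1+W).\tag{2.6}$$

*Proof.* By (A2),
$$\|f\|_*^2:=\sum_k\nu(k)^{1/2}|\hat f(k)|^2\le\sqrt M\,((1+W)f,f).$$
Applying the embedding $H^{1/4}(\mathbb T)\subset L_4(\mathbb T)$ in each variable, together with Minkowski's inequality, gives $\|f\|_4\le C_d\|f\|_*$. This proves (2.5).

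Let $\chi$ run through the orthonormal tensor product Haar basis, and let $S_\chi$ be the support of $\chi$. We claim that
$$\int\omega|f|^2\le3^d\sum_\chi[\omega^2]_{S_\chi}^{1/2}|(f,\chi)|^2,\qquad\sum_\chi|S_\chi|^{-1/2}|(f,\chi)|^2\le C_d\|f\|_*^2.\tag{2.7}$$
Splitting the first sum at $|S_\chi|=\beta$ then gives (2.6). Weighted inequalities of the first kind are classical, see [24]. Both claims follow by iteration from the case $d=1$, which we now prove.

Let $f_j$ and $v_j$ be the dyadic conditional expectations of $f$ and $\omega^2$ at level $j$. On the two halves of a dyadic interval of level $j$, write $f_{j+1}=F\pm G$ and $\sqrt{v_{j+1}}=p\pm q$. On this interval $\sqrt{v_j}=\rho:=\sqrt{p^2+q^2}$. If $\rho>0$, then
$$p\le\rho-\frac{q^2}{2\rho},\qquad2|qFG|\le\frac{q^2|F|^2}{2\rho}+2\rho|G|^2.$$
The mean of $|f_{j+1}|^2\sqrt{v_{j+1}}$ over the interval is therefore
$$p(|F|^2+|G|^2)+2q\operatorname{Re}(F\bar G)\le\rho|F|^2+3\rho|G|^2,$$
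and this also holds if $\rho=0$. Summing over intervals and levels, and letting $j\to\infty$, proves the first claim.

For the second claim, the squared Haar coefficients of level $j$ sum to at most
$$\|f-f(\cdot+2^{-j-1})\|_2^2\le C\sum_k\min\{1,4^{-j}k^2\}|\hat f(k)|^2.$$
Multiply by $2^{j/2}$, sum over $j\ge0$, and add the constant term. ∎

## 3 Concentration of the Christoffel function

We use two standard inequalities.

**(C1)** (Efron–Stein inequality and [4, Cor. 3].) Let $Y$ be a bounded function of independent variables $x^1,\dots,x^N$. Let $Y^{(i)}$ arise by replacing $x^i$ with an independent copy. If $\sum_i\mathbb E[(Y-Y^{(i)})_+^2\mid x^1,\dots,x^N]\le v$, then $\operatorname{Var}Y\le v$ and $\mathbb P(Y>\mathbb EY+\varepsilon)\le e^{-\varepsilon^2/(4v)}$.

**(C2)** (Freedman [11].) Suppose a martingale has increments bounded by $K$ and conditional variances summing to at most $v$. Then it deviates from its initial value by more than $\varepsilon$ with probability at most $2e^{-\varepsilon^2/(2v+2K\varepsilon)}$.

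**Proposition 3.1.** *Fix $t\ge0$, $z<0$ and $\varepsilon>0$. Then, w.h.p.,*
$$\|\Phi_{A_t-z}\|_\infty\le\varphi_t(z)+\varepsilon,\tag{3.1}$$
$$\max_{Q\in\mathcal Q}\big[\,|\Phi_{A_t-z}-\varphi_t(z)|\,\big]_Q\le\varepsilon.\tag{3.2}$$

*Proof.* Write $N=\lfloor tn\rfloor$, $R=(A_t-z)^{-1}$ and $\Phi=\Phi_{A_t-z}$. Constants $C$ do not depend on $n$ or on the nodes.

*Step 1: the effect of one node.* We have $\Phi\le\Phi_{W-z}=\frac1n\operatorname{tr}(W-z)^{-1}\le C$. For $f=Ru_x$ it follows that
$$((1+W)f,f)\le C((A_t-z)f,f)=C\Phi(x)\le C.$$
By (2.2), an additional node $y$ decreases $\Phi(x)$ by at most
$$\Delta(x,y):=\frac{|(Ru_x,u_y)|^2}\alpha=\frac{|f(y)|^2}{\alpha n}.$$
The function $\Delta$ is symmetric. Using (2.5), we obtain
$$\int\Delta(x,y)\,dy\le\frac Cn,\qquad\int\Delta(x,y)^2\,dy\le\frac{CM}{n^2}.\tag{3.3}$$
These bounds hold for every configuration of nodes.

Deleting a node can only increase $\Phi(x)$. So replacing $x^i$ by $y$ decreases $\Phi(x)$ by at most $\Delta(x,y)$, and (C1) applies to $\Phi(x)$ with $v=CM/n$.

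*Step 2: the mean.* By translation invariance, $\bar\varphi:=\mathbb E\Phi(x)=\frac1n\mathbb E\operatorname{tr}R$ does not depend on $x$. We identify its limit by the usual leave-one-out argument. Put
$$\zeta=\frac{N/n}{\alpha+\bar\varphi}-z,\qquad D=(W+\zeta)^{-1}.$$
Let $R_i$ be the resolvent with $x^i$ deleted, and put $\phi_i=(R_iu_{x^i},u_{x^i})$ and $\psi_i=(Du_{x^i},R_iu_{x^i})$. The identity $D-R=D(R^{-1}-D^{-1})R$ and (2.2) give
$$\frac1n\operatorname{tr}(D-R)=\frac1n\sum_{i\le N}\Big(\frac{\psi_i}{\alpha+\phi_i}-\frac{\operatorname{tr}(DR)/n}{\alpha+\bar\varphi}\Big).\tag{3.4}$$
By Step 1, $|\psi_i|\le C$. The operator $R_i-R\ge0$ has rank at most one and norm at most $1/|z|$. Since $x^i$ is independent of $R_i$, we obtain $\mathbb E\psi_i=\frac1n\mathbb E\operatorname{tr}(DR)+O(1/n)$ and
$$\mathbb E|\phi_i-\bar\varphi|\le C\sqrt{M/n}+C/n\to0.\tag{3.5}$$
Thus the expectation of (3.4) tends to zero.

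The number $\zeta$ stays in a compact subset of $(0,\infty)$, and by monotonicity the convergence in (A3) is uniform there. Every limit point $\varphi$ of $\bar\varphi$ therefore satisfies $\varphi=c\,(\frac t{\alpha+\varphi}-z)^{\theta-1}$. This is (2.3), so $\bar\varphi\to\varphi_t(z)$.

*Step 3: the supremum.* The function $\Phi$ is a trigonometric polynomial of degree at most $2n^{C_0}$ in each variable, and it is bounded by $C$. By Bernstein's inequality, its maximum is attained up to $o(1)$ on a fixed grid of polynomial size. Since $n/M\gg\log n$, (C1) and a union bound give (3.1).

*Step 4: the means over boxes.* Fix $Q\in\mathcal Q$ and put $Y=[\,|\Phi-\varphi_t(z)|\,]_Q$. By Steps 1 and 2, $\mathbb EY\to0$ uniformly in $Q$. Let $Y_i$ be the same quantity with $x^i$ deleted. By (3.3) and symmetry, $|Y-Y_i|\le C/(n\beta)$, and the mean of $|Y-Y_i|$ over $x^i$ is at most $C/n$.

The $i$-th increment of the Doob martingale of $Y$ equals that of $Y-Y_i$. Hence (C2) applies with $K,v\le C/(n\beta)$. A union bound over $\mathcal Q$ and (2.4) give (3.2). ∎

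We next continue (3.2) analytically up to the spectrum. Define
$$\ell(t):=\sup\{\lambda:\ A_t\ge\lambda\text{ w.h.p.}\}.$$
This function is non-negative and non-decreasing.

**Lemma 3.2.** *Let $t\ge0$.*

*(i) If $\lambda>\sup Z_t$, then $\lambda_{\min}(A_t)<\lambda$ w.h.p.*

*(ii) The function $\varphi_t$ extends to a positive, non-decreasing, real-analytic solution of (2.3) on $(-\infty,\ell(t))$. For every $z<\ell(t)$, statement (3.2) remains true, and $\varphi_{t'}(z)\to\varphi_t(z)$ as $t'\downarrow t$.*

*Proof.* Let $C_1=\sup_n\frac1n\operatorname{tr}(1+W)^{-1}$. For $\lambda\ge0$ consider the finite sums
$$F(z)=\sum_j\frac{p_j}{\xi_j-z},\qquad p_j\ge0,\quad\xi_j\ge\lambda,\quad F(-1)\le C_1.$$
They are locally uniformly bounded on $\{\operatorname{Re}z<\lambda\}$. By Montel's theorem, their closure $\mathcal S_\lambda$ under locally uniform convergence is compact. If $A_t\ge\lambda$, then $z\mapsto\Phi_{A_t-z}(x)$ and $z\mapsto\frac1n\operatorname{tr}(A_t-z)^{-1}$ belong to $\mathcal S_\lambda$.

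Suppose first that no member of $\mathcal S_\lambda$ agrees with $\varphi_t$ on $(-\infty,0)$. By compactness there are finitely many $z_j<0$ with
$$\min_{F\in\mathcal S_\lambda}\sum_j|F(z_j)-\varphi_t(z_j)|>0.$$
By (3.2), $\frac1n\operatorname{tr}(A_t-z_j)^{-1}\to\varphi_t(z_j)$ w.h.p. Hence $\lambda_{\min}(A_t)<\lambda$ w.h.p.

Otherwise $\varphi_t$ extends to a member of $\mathcal S_\lambda$. This extension is positive and non-decreasing on $(-\infty,\lambda)$. It solves (2.3) there by analyticity, which forces $\lambda\le\sup Z_t$. Since $\sup Z_t\ge0$, this alternative proves (i) and the first assertion of (ii).

The remaining assertions are known for $z<0$, so let $0\le z<\lambda<\ell(t)$ and $\varepsilon>0$. The pairs $(F,G)\in\mathcal S_\lambda^2$ with $|F(z)-G(z)|\ge\varepsilon$ form a compact set. By the identity theorem, each such pair differs at some negative point. Hence there are finitely many $z_j<0$ and a constant $C$ such that
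$$|F(z)-G(z)|\le\varepsilon+C\sum_j|F(z_j)-G(z_j)|\qquad\text{for all }F,G\in\mathcal S_\lambda.$$
Take $G=\varphi_t$. Choosing $F=\Phi_{A_t-\,\cdot}(x)$ and averaging over $x\in Q$ gives (3.2) at $z$. Choosing $F=\varphi_{t'}$ gives the right continuity in $t$. ∎

## 4 A function-valued barrier

The next result is the central step. It bounds a random sampling operator from below by a weighted $L_2$ form, and it controls the mean of the weight on any prescribed set. It does not use (A1)–(A3).

**Proposition 4.1.** *Let $B>0$ be a fixed operator on $V$ and let $\eta>0$. Let $y^1,y^2,\dots$ be independent uniform nodes, and let $\tau_1<\tau_2<\dots$ be the arrival times of an independent Poisson process of rate $n$. Put*
$$B^+:=B+\alpha^{-1}\sum_{\tau_i\le\eta}u_{y^i}\otimes u_{y^i}.$$
*There is a random function $h$ such that, almost surely,*
$$B^+\ge\eta\,T_h,\qquad0<h\le\frac1{\alpha+\Phi_{B^+}}.\tag{4.1}$$
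*Moreover, for every fixed set $Q$ of positive measure and every $\delta>0$,*
$$[h]_Q\ge\frac1{\alpha+[\Phi_B]_Q+\delta}-\frac2\alpha\sqrt{\frac{\delta[\Phi_B]_Q+2\delta^2}\eta}\tag{4.2}$$
*with probability at least $1-2e^{-\delta^2n|Q|}$.*

*Proof.* Define a process $B_\tau$ with $B_0=B$ as follows. At time $\tau_i$ add $\alpha^{-1}u_{y^i}\otimes u_{y^i}$. Between arrivals solve
$$\frac d{d\tau}B_\tau=-T_{h_\tau},\qquad h_\tau:=\frac1{\alpha+\Phi_{B_\tau}}.$$
The vector field is smooth on the cone of positive definite operators. Between arrivals $B_\tau$ decreases, while (2.1) gives
$$\frac d{d\tau}\log\det B_\tau=-n\int\frac{\Phi_{B_\tau}}{\alpha+\Phi_{B_\tau}}\ge-n.$$
On bounded time intervals the solution thus stays in a compact subset of the cone. It therefore exists, and is positive definite, for all times.

Put $h:=\eta^{-1}\int_0^\eta h_\tau\,d\tau$. Then $B^+-\eta T_h=B_\eta>0$, and $B_\tau\le B^+$ for $\tau\le\eta$. This proves (4.1).

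To prove (4.2), we compare $B_\tau$ with $\tilde B_\tau:=B_\tau+\delta T_{1_Q}$. Put
$$\mathcal E_\tau:=\log\frac{\det\tilde B_\tau}{\det B_\tau},\qquad r_\tau:=\frac{\alpha+\Phi_{\tilde B_{\tau-}}}{\alpha+\Phi_{B_{\tau-}}}\in(0,1].$$
Concavity of $\log\det$ and (2.1) give
$$0\le\delta n\int_Q\Phi_{\tilde B_\tau}\le\mathcal E_\tau\le\delta n\int_Q\Phi_{B_\tau}.\tag{4.3}$$
Between arrivals, the derivative of $\mathcal E_\tau$ is
$$n\int h_\tau(\Phi_{B_\tau}-\Phi_{\tilde B_\tau})=n\int(1-r_\tau).$$
By (2.2), its jump at $\tau_i$ is $\log r_{\tau_i}(y^i)$. Hence
$$\mathcal E_\tau-\mathcal E_0=\sum_{\tau_i\le\tau}\log r_{\tau_i}(y^i)+n\int_0^\tau\!\!\int(1-r).\tag{4.4}$$

The pairs $(\tau_i,y^i)$ form a Poisson process of intensity $n\,d\tau\,dx$. For every predictable $p_\tau(x)\in(0,1]$, the stochastic exponential
$$\exp\Big(\sum_{\tau_i\le\tau}\log p_{\tau_i}(y^i)+n\int_0^\tau\!\!\int(1-p)\Big),\qquad0\le\tau\le\eta,$$
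is a bounded martingale of mean one [5, Ch. VIII]. Its supremum exceeds $e^L$ with probability at most $e^{-L}$.

We apply this with $L=\delta^2n|Q|$, once for $p=r$ and once for $p=\sqrt r$. By (4.4), the two exponents are
$$\mathcal E_\tau-\mathcal E_0\qquad\text{and}\qquad\frac12(\mathcal E_\tau-\mathcal E_0)+\frac n2\int_0^\tau\!\!\int(1-\sqrt r)^2.$$
With probability at least $1-2e^{-L}$, both stay below $L$ on $[0,\eta]$. On this event (4.3) yields
$$\sup_{\tau\le\eta}\,[\Phi_{\tilde B_\tau}]_Q\le[\Phi_B]_Q+\delta,\qquad\frac1\eta\int_0^\eta[(1-\sqrt{r_\tau})^2]_Q\,d\tau\le\frac{\delta[\Phi_B]_Q+2\delta^2}\eta.$$
Outside the arrival times,
$$h_\tau=\frac{r_\tau}{\alpha+\Phi_{\tilde B_\tau}}\ge\frac1{\alpha+\Phi_{\tilde B_\tau}}-\frac2\alpha(1-\sqrt{r_\tau}).$$
Average this over $[0,\eta]\times Q$. Jensen's inequality for the first term and the Cauchy–Schwarz inequality for the second give (4.2). ∎

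## 5 The smallest eigenvalue

Over a short time, the upper bound in (4.1) and the lower bound in (4.2) almost agree. This forces $h$ to be nearly constant on every box, and Lemma 2.2 then gives an operator inequality.

**Lemma 5.1.** *Let $t\ge0$ and $\varphi^*>0$ satisfy $\ell(t)\le Z_t(\varphi^*)$. Then*
$$\liminf_{\eta\downarrow0}\frac{\ell(t+\eta)-\ell(t)}\eta\ge\frac1{\alpha+\varphi^*}.$$

*Proof.* For $z<\ell(t)$ we have $Z_t(\varphi_t(z))=z<Z_t(\varphi^*)$, so $\varphi_t(z)\ne\varphi^*$. The function $\varphi_t$ is continuous and tends to zero at $-\infty$. Consequently
$$\varphi:=\lim_{z\uparrow\ell(t)}\varphi_t(z)\le\varphi^*.$$
Put $v=1/(\alpha+\varphi)$ and fix $\varepsilon\in(0,1)$. By Lemma 3.2 there are $z_1<\ell(t)$ and $\eta_0>0$ with $|\varphi_{t+2\eta_0}(z_1)-\varphi|\le\varepsilon$. Let $0<\eta\le\eta_0$ and $z_1<z<\ell(t)$. Put
$$B:=A_t-z,\qquad\bar h:=\frac1{\alpha+\Phi_{A_{t+2\eta_0}-z_1}}.$$
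By the definition of $\ell$ and Lemma 3.2, w.h.p. we have $B>0$ and
$$[\Phi_B]_Q\le\varphi+\varepsilon,\qquad[\,|\bar h-v|\,]_Q\le2\varepsilon/\alpha^2\qquad\text{for all }Q\in\mathcal Q.$$

Condition on the first $\lfloor tn\rfloor$ nodes, and apply Proposition 4.1 to $B$ and the subsequent nodes. Put $t'=t+(1+\varepsilon)\eta$. The number of arrivals is Poisson distributed with mean $\eta n$. Hence, w.h.p.,
$$B^+\le A_{t'}-z\le A_{t+2\eta_0}-z_1,$$
and (4.1) gives $A_{t'}-z\ge\eta T_h$ and $h\le\bar h$.

Now choose $\delta>0$ sufficiently small, depending on $\varepsilon$ and $\eta$ but not on $n$. By (4.2), (2.4) and a union bound, w.h.p.
$$[h]_Q\ge v-2\varepsilon/\alpha^2\qquad\text{for all }Q\in\mathcal Q.$$
The function $\omega:=(v-h)_+$ satisfies $\omega\le1/\alpha$ and $\omega\le|v-\bar h|+(\bar h-h)$. Therefore $[\omega^2]_Q\le6\varepsilon/\alpha^3$ for all $Q\in\mathcal Q$. With $C=3^d\sqrt{6/\alpha^3}$, we conclude from (2.6), (2.4) and $W\le A_{t'}$ that w.h.p.
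$$A_{t'}-z\ge\eta(v-T_\omega)\ge\eta(v-C\sqrt\varepsilon)-o(1)\,(1+A_{t'}).$$
Thus $\ell(t')\ge z+\eta(v-C\sqrt\varepsilon)$. Letting $z\uparrow\ell(t)$, we obtain
$$\ell(t+(1+\varepsilon)\eta)-\ell(t)\ge\eta(v-C\sqrt\varepsilon)\qquad\text{for all }0<\eta\le\eta_0.$$
Since $\varepsilon$ is arbitrary and $v\ge1/(\alpha+\varphi^*)$, the lemma follows. ∎

*Proof of Theorem 2.1.* Fix $\varphi^*>0$ and $0<\kappa<1/(\alpha+\varphi^*)$. The line $l(t):=Z_0(\varphi^*)+\kappa t$ satisfies $l(t)\le Z_t(\varphi^*)$ and $l(0)<0\le\ell(0)$.

Let $t^*$ be the supremum of all $t\in[0,1]$ with $\ell(t)\ge l(t)$. Monotonicity of $\ell$ gives $\ell(t^*)\ge l(t^*)$. If this inequality is strict, it persists to the right of $t^*$ by monotonicity. If it is an equality, it persists by Lemma 5.1. Hence $t^*=1$.

Letting $\kappa\uparrow1/(\alpha+\varphi^*)$ and optimizing over $\varphi^*$ gives $\ell(1)\ge\sup Z_1$. Together with Lemma 3.2(i), this proves the first assertion.

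Now let $\sup Z_1>0$. For $z<0$, w.h.p.
$$\Phi_{A_1-z}\le\Phi_{A_1}\le\Big(1+\frac{|z|}{\lambda_{\min}(A_1)}\Big)\Phi_{A_1-z}.$$
By Proposition 3.1, $\|\Phi_{A_1-z}\|_\infty\to\varphi_1(z)$ w.h.p. Letting $z\uparrow0$ completes the proof. ∎

## 6 Least squares on hyperbolic crosses

**Theorem 6.1.** *Let $d$ be fixed, and let the sets $\Lambda=\Lambda_n\subset\mathbb Z^d$ have $m$ elements, where*
$$\frac nm\to b\in(1,\infty),\qquad\frac{\log m}m\max_{k\in\Lambda}\nu(k)\to0.\tag{6.1}$$
*For $n$ independent uniform nodes we have, w.h.p.,*
$$\lambda_{\min}\big(\tfrac1n\mathbf L^*\mathbf L\big)\to(1-b^{-1/2})^2,\qqu\sup_{0\ne f\in V}\frac{\|f\|_\infty^2}{\sum_{i\le n}|f(x^i)|^2}\to\frac1{b-1}.$$

*Proof.* Take $W=0$, $\alpha=1$ and $M=\max_\Lambda\nu$. Then (A1)–(A3) hold with $\theta=0$ and $c=1/b$, and the matrix of $A_1$ is $\frac1n\mathbf L^*\mathbf L$. The function
$$Z_1(\varphi)=\frac1{1+\varphi}-\frac1{b\varphi}$$
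has its zero at $1/(b-1)$. Its maximum is $(1-b^{-1/2})^2$, attained at $1/(\sqrt b-1)$. Apply Theorem 2.1. ∎

**Remark 6.2.** The hyperbolic cross $\{k:\nu(k)\le M\}$ has $m\asymp M(\log M)^{d-1}$ elements. For $d\ge3$, the second condition in (6.1) therefore holds for these crosses, for step hyperbolic crosses, and for arbitrary subsets containing a fixed proportion of their frequencies. The threshold $b=1$ is sharp, since $\mathbf L$ is not injective for $n<m$.

**Corollary 6.3.** *Assume (6.1) and let $\varepsilon>0$. Let $S_{\mathbf X}$ be the unweighted least squares operator onto $V$, and put $E(f)=\inf_{p\in V}\|f-p\|_\infty$. W.h.p., all $f\in C(\mathbb T^d)$ satisfy*
$$\|f-S_{\mathbf X}f\|_2\le\Big(1+\frac{\sqrt b}{\sqrt b-1}+\varepsilon\Big)E(f),\qquad\|f-S_{\mathbf X}f\|_\infty\le(1+\varepsilon)\sqrt{\frac{bm}{b-1}}\,E(f).$$

*Proof.* For $p\in V$ we have $f-S_{\mathbf X}f=(f-p)-S_{\mathbf X}(f-p)$ and $\sum_i|S_{\mathbf X}(f-p)(x^i)|^2\le n\|f-p\|_\infty^2$. Apply Theorem 6.1 to the polynomial $S_{\mathbf X}(f-p)$. ∎

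## 7 Sobolev spaces with mixed smoothness

The pointwise worst-case error, or power function, is
$$P_{\mathbf X}(x):=\sup\{|f(x)|:\|f\|_H\le1,\ f(\mathbf X)=0\}.$$
Thus ${\rm err}_\infty(\mathbf X)=\|P_{\mathbf X}\|_\infty$.

**Theorem 7.1.** *Let $d\ge3$ and $s>1/2$, and let $H=H^s_{\rm mix}(\mathbb T^d)$ carry either norm from Section 1. For $n$ independent uniform nodes we have, w.h.p.,*
$$\frac{{\rm err}_\infty(\mathbf X)}{a_n}\to\gamma_s,\qquad\frac{\|P_{\mathbf X}\|_2}{a_n}\to\gamma_s,\qquad\frac{{\rm err}_2(\mathbf X)}{\sigma_n}\to\Big(\frac{2s}{2s-1}\Big)^s\gamma_s.$$

*Proof.* *Step 1: the assumptions.* Put $W_k=\sigma_n^2w(k)^2$ and $\Lambda=\mathbb Z^d\cap[-n^{C_0},n^{C_0}]^d$. Since $s>1/2$, we can choose $C_0$ so large that
$$\rho_n:=\sum_{k\notin\Lambda}W_k^{-1}\to0.$$
Let $M=2^{d/2}\sigma_n^{-1/s}$. For both weights, $\nu(k)\le2^{d/2}w(k)^{1/s}$. Hence
$$\sqrt{\nu(k)/M}\le W_k^{1/(4s)}\le1+W_k.$$
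By (1.1), $M\log n/n\asymp(\log n)^{2-d}\to0$. This verifies (A1) and (A2).

Again by (1.1), $\sigma_n/\sigma_{\lceil\xi n\rceil}\to\xi^s$ for every $\xi>0$. Moreover,
$$\sigma_j/\sigma_n\lesssim(j/n)^{-s}(1+\log(j/n))^{s(d-1)}\qquad(j\ge n).$$
Dominated convergence gives
$$\frac1n\operatorname{tr}(W+\zeta)^{-1}\to\int_0^\infty\frac{d\xi}{\xi^{2s}+\zeta}=c_s\,\zeta^{1/(2s)-1}.$$
So (A3) holds with $c=c_s$ and $\theta=1/(2s)$.

From now on $t=1$, and we write $Z^\alpha$ and $\varphi^\alpha$ to show the dependence on $\alpha$. Since $\theta>0$, we have $\sup Z^\alpha>0$. For $\alpha=0$, the substitution $\varphi=c\,\zeta^{\theta-1}$ turns $Z^0(\varphi)$ into $\zeta^{1-\theta}/c-\zeta$. This gives
$$\varphi^0(0)=c_s^{2s},\qquad\frac1{\sup Z^0}=(2s-1)\Big(\frac{2s\,c_s}{2s-1}\Big)^{2s}.\tag{7.1}$$

*Step 2: upper bounds.* Let $f(\mathbf X)=0$ and $\|f\|_H\le1/\sigma_n$, and let $f_1$ be the Fourier projection of $f$ onto $V$. By the Cauchy–Schwarz inequality, $\|f-f_1\|_\infty^2\le\rho_n$. Hence $|f_1(x^i)|^2\le\rho_n$ for all $i$, and
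$$(A_1f_1,f_1)\le1+\rho_n/\alpha.$$
For fixed $\alpha,\varepsilon>0$, Theorem 2.1 now shows that w.h.p.
$$\frac{{\rm err}_\infty(\mathbf X)^2}{n\sigma_n^2}\le\varphi^\alpha(0)+\varepsilon,\qquad\frac{{\rm err}_2(\mathbf X)^2}{\sigma_n^2}\le\frac1{\sup Z^\alpha}+\varepsilon.$$
As $\alpha\downarrow0$, we have $\varphi^\alpha(0)\to\varphi^0(0)$ and $\sup Z^\alpha\uparrow\sup Z^0$. By (7.1) and (1.1), these are the required upper bounds.

*Step 3: lower bounds.* Let $V_0=\{f\in V:f(\mathbf X)=0\}$, and let $W_{\mathbf X}$ be the compression of $W$ to $V_0$. Fix $z<0$. Put $R=(A_1-z)^{-1}$, and let $R_0$ be $(W_{\mathbf X}-z)^{-1}$ extended by zero to $V$.

We have $(Ru,u)=\sup_{f\in V}\{2\operatorname{Re}(f,u)-((A_1-z)f,f)\}$. Restricting the supremum to $V_0$ shows that $R_0\le R$. With $\phi_i$ as in (3.4), formula (2.2) gives the first of the relations
$$\operatorname{tr}((W-z)R)=\dim V-\sum_{i\le n}\frac{\phi_i}{\alpha+\phi_i},\qquad\operatorname{tr}((W-z)R_0)=\dim V_0\ge\dim V-n.$$
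Subtracting them yields
$$0\le|z|\operatorname{tr}(R-R_0)\le\sum_{i\le n}\frac\alpha{\alpha+\phi_i}.$$
By (3.5), the expectation of the right-hand side, divided by $n$, tends to $\alpha/(\alpha+\varphi^\alpha(z))$. Also $\frac1n\mathbb E\operatorname{tr}R\to\varphi^\alpha(z)$. Since $R_0$ does not depend on $\alpha$, we may let $\alpha\downarrow0$ and obtain
$$\tfrac1n\mathbb E\operatorname{tr}R_0\to\varphi^0(z).$$

Deleting a node increases $R_0$ by an operator of rank at most one and norm at most $1/|z|$. By (C2), therefore,
$$\tfrac1n\operatorname{tr}(W_{\mathbf X}-z)^{-1}\to\varphi^0(z)\quad\text{w.h.p., for every }z<0.\tag{7.2}$$

The proof of Lemma 3.2(i) uses only this kind of convergence, the bound $C_1$ at $z=-1$, and equation (2.3). It therefore applies to $W_{\mathbf X}$ and $Z^0$, and gives $\lambda_{\min}(W_{\mathbf X})\le\sup Z^0+\varepsilon$ w.h.p. Since
$${\rm err}_2(\mathbf X)^2\ge\sigma_n^2/\lambda_{\min}(W_{\mathbf X}),$$
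this proves the lower bound in $L_2$.

Finally, restricting the supremum in the definition of $P_{\mathbf X}$ to $V_0$ gives
$${\rm err}_\infty(\mathbf X)^2\ge\|P_{\mathbf X}\|_2^2\ge\sigma_n^2\operatorname{tr}W_{\mathbf X}^{-1}\ge\sigma_n^2\operatorname{tr}(W_{\mathbf X}-z)^{-1}.$$
Apply (7.2) and let $z\uparrow0$ to obtain the remaining lower bounds. ∎

**Corollary 7.2.** *For $d\ge3$ and $s>1/2$ we have $\limsup_{n\to\infty}g_n/a_n\le\gamma_s$.*

**Remark 7.3 (Flatness of the error).** The first two limits in Theorem 7.1 coincide. The pointwise worst-case error is therefore $(1+o(1))\gamma_sa_n$ outside a set of measure $o(1)$, and it is asymptotically no larger anywhere. In particular, the largest holes in the random node set do not affect the leading term.

**Remark 7.4 (Scope).** For $d=1$, Theorem 7.1 is false. A bump function in the largest gap between the nodes shows that ${\rm err}_\infty(\mathbf X)/a_n\gtrsim(\log n)^{s-1/2}$ w.h.p. For $d=2$ the lower bounds remain valid, because Step 3 needs only $M/n\to0$. The matching upper bounds are not proved here, since (2.4) fails.

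All statements are asymptotic for fixed $d$ and $s$, and we claim no rate of convergence. We also do not decide whether optimized nodes can achieve a constant smaller than $\gamma_s$.
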